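\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\base}{\mathsf{base}}
\newcommand{\chk}{\mathsf{check}}
\newcommand{\idle}{\mathsf{idle}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharper Regret Bounds for Bandits with Oblivious Expert Advice}
\author{Claude}
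\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with expert advice under standard feedback, when the losses and the advice are fixed before play.
For $K$ actions, $N\ge K$ experts, and $T$ rounds, we prove a regret lower bound of order $\min\{T,\sqrt{KT\ln(e+N/(K\ln K))}\}$.
It matches the known upper bound of order $\sqrt{KT\ln(N/K)}$ when $T\ge K\ln(N/K)$ and $N\ge 2K(\ln K)^{1+\delta}$ for a fixed $\delta>0$.
Earlier matching lower bounds required a restricted learner or an adaptive adversary.
We then show that the condition on $N$ is necessary: if $N/K\to\infty$ and $N\le K(\ln K)^{1+o(1)}$, a new algorithm has regret $o(\sqrt{KT\ln(N/K)})$ at $T=\lceil K\ln(N/K)\rceil$.
Hence the lower bound of Chase, Ito, and Mehalel does not extend in full to oblivious adversaries, contrary to their conjecture.
\end{abstract}

\section{Introduction}
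In bandits with expert advice, a learner repeatedly chooses one of $K$ actions after consulting $N$ experts, and sees the loss of the chosen action only.
Its regret is the amount by which its expected loss over $T$ rounds exceeds the loss of the best expert.
\citet{auer} introduced the problem and showed that EXP4 has regret of order $\sqrt{KT\ln N}$.
For $N\ge 2K$, \citet{kale} improved this to $\sqrt{KT\ln(N/K)}$, while \citet{seldin} proved a lower bound of order $\sqrt{KT(\ln N)/(\ln K)}$.
These two bounds differ by a factor of $\sqrt{\ln K}$ already at $N=K^2$.

The gap has since been closed in three settings that are harder for the learner.
\citet{cb} matched Kale's bound, for large $T$, when the learner commits to an expert before seeing any advice and afterwards sees only part of it.
Their proof uses the feedback graph lower bound of \citet{chen}, and they conjectured that the same rate holds under standard feedback.
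\citet{ito} obtained this rate assuming only that the learner commits to an expert in advance.
\citet{chase} removed all restrictions on the learner and proved the bound for every $N\ge 2K$ and $T\ge K\ln(N/K)$.
Their adversary, however, is adaptive: it refreshes the advice of a batch of experts only after the learner has queried that batch.
In the last section of their arXiv version, they conjecture that their bound also holds against an oblivious adversary.
In that setting, which is the standard model of \citet{cb}, the bound of \citet{seldin} is the best we know of.

We prove a lower bound of order $\sqrt{KT\ln(e+N/(K\ln K))}$, capped at $T$, for an unrestricted learner and an oblivious adversary.
This determines the minimax regret, and confirms the rate conjectured in both papers, whenever $N/K\ge(\ln K)^{1+\delta}$.
For all other $N$ it reduces the gap to $O(\sqrt{\ln\ln K})$.
As in \citet{chen} and \citet{ito}, the hard instance is i.i.d.\ and hides one slightly better expert.
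The new step is a bound on how much the learner can gain by choosing its action after reading the advice.

The factor $\ln K$ in this bound reflects a real limitation of oblivious adversaries.
For any fixed $\eps>0$, we show that average regret $\eps$ is attainable after a number of rounds of order $K\ln\bigl(e+\ln(N/K)+N/(K\ln K)\bigr)$.
For instance, when $N\approx K\ln K$, order $K\ln\ln\ln K$ rounds suffice, whereas for small $\eps$ an adaptive adversary forces order $K\ln\ln K$ rounds.
Together, our two bounds identify exactly the growth rates of $N$ for which the theorem of \citet{chase} carries over to oblivious adversaries.
We do not determine the regret when $N/K\le(\ln K)^{1+o(1)}$ and $T$ is very large, so the large-$T$ conjecture of \citet{cb} remains open in that range.

\paragraph{Road map.}
Section~\ref{sec:setting} fixes the model.
Section~\ref{sec:short} describes a simple device for reducing the number of experts, on which the upper bound of Section~\ref{sec:upper} is built.
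Section~\ref{sec:lower} contains the lower bound, whose proof can be read on its own, and the resulting threshold.
Section~\ref{sec:conc} discusses what is left open.

\section{Preliminaries}\label{sec:setting}
\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\Delta_K$ for the set of distributions on $[K]$.
The symbols $\lor$ and $\land$ stand for maximum and minimum, and $x_+=x\lor0$, $x_-=(-x)\lor 0$.

\paragraph{Problem setting.}
An instance consists of losses $\ell_t\in[0,1]^K$ and advice $\theta_t^i\in\Delta_K$, for $t\in[T]$ and $i\in[N]$, all fixed before play.
In round $t$ the learner sees $(\theta^i_t)_{i\in[N]}$, picks a possibly random action $A_t\in[K]$, and observes $\ell_t(A_t)$.
Its regret is
\[
R_T=\E\sum_{t=1}^T\ell_t(A_t)-\min_{i\in[N]}\sum_{t=1}^T\langle\theta_t^i,\ell_t\rangle ,
\]
and $i^*$ denotes an expert attaining the minimum.
Let $R^*_T(K,N)$ be the infimum over learners of the supremum of $R_T$ over instances.
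We use the known bounds
\begin{equation}\label{eq:known}
\tfrac1{20}\bigl(T\land\sqrt{KT}\bigr)\le R_T^*(K,N)\le 2\sqrt{eKT\bigl(2+\ln(N/K)\bigr)}\qquad(N\ge K\ge2).
\end{equation}
The first is Theorem~5.1 of \citet{auer}, applied to constant experts.
The second is the bound of \citet{kale}, in the form of Theorem~3.1 of \citet{cb}.

For upper bounds we may assume that each expert $i$ recommends a single action $e_t(i)$.
Indeed, the learner can draw $e_t(i)\sim\theta_t^i$ itself.
Given these draws the instance is still fixed, and each expert's loss is preserved in expectation.
We call $g_t(i)=1-\ell_t(e_t(i))$ the \emph{gain} of expert $i$.
If all experts of a set $C$ agree in round $t$, then $g_t(C)$ is their common gain.

\section{Shortlisting for Bandits with Expert Advice}\label{sec:short}
A \emph{shortlisting procedure} of size $m$ acts as follows in each round $t$.
After seeing the advice, it announces a \emph{baseline} $x_t\in\Delta_K$, whose gain is $b_t=1-\langle x_t,\ell_t\rangle$.
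It may then \emph{claim} the round, in which case it plays an action and sees its loss.
At the end of the round it may \emph{promote} some experts.

The procedure defines $m+1$ new experts, called \emph{slots}.
Slot $0$ always recommends the baseline.
Slot $j\in[m]$ recommends the baseline until a $j$-th distinct expert has been promoted, and copies that expert afterwards.
The \emph{shortfall} is the total gain of $i^*$ minus the largest total gain of a slot.
The \emph{cost} is the expected number of claimed rounds plus the expected shortfall.

\begin{lemma}\label{lem:slots}
If a shortlisting procedure of size $m$ has cost at most $a$ on every instance, then $R_T^*(K,N)\le R_T^*(K,m+1)+a$.
\end{lemma}
\begin{proof}
Run a learner for $m+1$ experts on the slots.
In claimed rounds, ignore its action and report loss $0$ to it.
The procedure never uses this learner's actions or observations.
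So, given the randomness of the procedure, the learner faces a fixed instance in which no slot has more than its true loss.
The loss actually suffered exceeds the reported loss by at most the number of claimed rounds.
\end{proof}

The next bound follows from the usual analysis of the Prod algorithm \citep{prod}.
It says that dividing the number of experts by $D$ takes order $K\ln D$ rounds.

\begin{lemma}\label{lem:prod}
For all $\eps\in(0,1)$ and $D>1$,
\[
R_T^*(K,N)\le R_T^*\bigl(K,\lfloor N/D\rfloor+1\bigr)+2\eps T+2\eps^{-2}K\ln(2D).
\]
\end{lemma}
\begin{proof}
Give each expert initial weight $1$, and let the baseline be the weighted mixture of the unpromoted experts.
Claim each round with probability $\eps$ and play a uniformly random action.
Let $\hat g_t(i)=Kg_t(i)/\eps$ if the round is claimed and $e_t(i)$ is played, and $\hat g_t(i)=0$ otherwise.
Let $\hat d_t(i)$ be $\hat g_t(i)$ minus the weighted average of $\hat g_t$ over the unpromoted experts.
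Given the past, $\hat d_t(i)$ has mean $g_t(i)-b_t$ and second moment at most $2K/\eps$.
With $\eta=\eps^2/(2K)$ we have $|\eta\hat d_t(i)|\le1/2$.

Multiply the weight of each unpromoted $i$ by $1+\eta\hat d_t(i)$, and promote $i$ once its weight is at least $D$.
The total weight stays equal to $N$, so at most $N/D$ experts are promoted.
No weight exceeds $2D$.
Let $\tau$ be the round in which $i^*$ is promoted, or $T$ if there is none.
Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the expected shortfall is at most
\[
\E\sum_{t\le\tau}\bigl(g_t(i^*)-b_t\bigr)\le\frac{\ln(2D)}\eta+\frac{2\eta KT}\eps=\frac{2K\ln(2D)}{\eps^2}+\eps T .
\]
Now apply Lemma~\ref{lem:slots}.
\end{proof}

\section{An Improved Regret Bound for Oblivious Advice}\label{sec:upper}
We now show that a reduction in the number of experts by a factor of almost $\ln K$ can be made much faster than in Lemma~\ref{lem:prod}.

\begin{theorem}\label{thm:upper}
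For every $\eps\in(0,1)$ there is a constant $\kappa_\eps$ such that, for all $N\ge K\ge2$,
\[
T\ge\kappa_\eps K\ln\Bigl(e+\ln\frac NK+\frac N{K\ln K}\Bigr)\quad\Longrightarrow\quad R_T^*(K,N)\le\eps T .
\]
\end{theorem}

The theorem rests on the following special case.

\begin{proposition}\label{prop:core}
Let $1/\eps\ge10$ be an integer, and let the integer $n$ be large enough in terms of $\eps$.
Suppose that $\ln K\ge n\ln^2n$ and $N\le nK$, and set
\[
M=\ln^2n,\qquad s=\lceil18\eps^{-2}\ln M\rceil,\qquad T=4Ks/\eps^3 .
\]
Then $R_T^*(K,N)\le13\eps T$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to prove the bound $16\eps T$ when $1/\eps\ge10$ is an integer.
Let $\nu=N/K$.
If $\nu$ is below a constant depending on $\eps$, or if $\ln K\le\sqrt\nu$, the claim follows from \eqref{eq:known}.
Otherwise, let $n=\lfloor(\nu\land\ln K)/\ln^2\nu\rfloor$ and $D=2\nu/n$.
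Then $n$ is large, $n\ln^2n\le\ln K$, and $\lfloor N/D\rfloor+1\le nK$.
Apply Lemma~\ref{lem:prod}.
On the resulting slots, run the learner of Proposition~\ref{prop:core}, restarting it every $T_0=4Ks/\eps^3$ rounds.
This gives
\[
R_T^*(K,N)\le15\eps T+T_0+2\eps^{-2}K\ln(2D).
\]
Here $T_0$ is of order at most $K\ln\ln\nu$, and $D\le4(1\lor\nu/\ln K)\ln^2\nu$.
So the last two terms sum to at most $\eps T$ if $\kappa_\eps$ is large enough.
\end{proof}

To prove the proposition we construct a shortlisting procedure of size $K$.
The idea is to test experts twice.
A first test with $s\approx\ln\ln n$ observations discards most poor experts, and only the survivors take a second test with $Ms\gg\ln n$ observations.
The survivors may be scattered over all actions.
However, $K$ is so large that in each round some actions are recommended only by experts who are taking the second test, and we concentrate on those actions.

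There are two obstacles.
First, experts who often agree cannot be treated as independent, so we merge them into blocks.
The merging rule resembles the dictionary of \citet{lz}, and its guarantee resembles the spread condition of \citet{alwz}.
Second, observing an expert only when its companions have survived biases the sample, because survival probabilities depend on the unknown losses.
We cancel this bias by adding a rarely computed correction of large weight, in the spirit of the randomized debiasing of \citet{rhee}.

\paragraph{Parameters.}
In the rest of this section and in the appendix, asymptotic notation refers to $n\to\infty$ with $\eps$ fixed, uniformly in $K$, $N$, and the instance.
In particular, $n^{O(n)}=K^{o(1)}$ and $N,T\le K^{1+o(1)}$, while $K=o(T)$.
Let $L\in[K/2,K]$ be a multiple of $n^{80n}$.
For nonempty sets $C$ of at most $n$ experts, define
\[
Q=n^{20},\qquad U=8KQs/\eps,\qquad L_C=L\,n^{-80(|C|-1)},\qquad p_C=L_C/U .
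\]
Then $L_C=K^{1-o(1)}$ is an integer, $U/L\le n^{21}$, and $1/p_C\le n^{80|C|}$.

\paragraph{Groups and blocks.}
In each round, split the experts recommending each action into \emph{groups} of size $n$ and at most one smaller group.
There are at most $2K$ groups in total.
We maintain a dictionary $\cD$ of sets of experts, which initially contains the singletons.
Each group is partitioned into as few members of $\cD$ as possible, called its \emph{blocks}.
All ties are broken by a fixed rule.

A family $\cB$ of at least two sets \emph{occurs} in a round if its members are all blocks of one group.
Once $\cB$ has occurred $n^{2(|\cB|-1)}L_{\bigcup\cB}$ times, its union is added to $\cD$ at the end of the round.
By minimality of the partitions, $\cB$ never occurs again.
Groups and blocks depend only on the advice, so they are not random.

If $C$ is a block in round $t$, let $S_t(C)$ be its group and $\cN_t(C)$ the family of the other blocks of that group.
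For any family $\cB$, let $\Gamma(\cB)=\prod_{B\in\cB}(1+1/p_B)-1$.

\begin{lemma}\label{lem:blocks}
For every expert $i$, the final dictionary satisfies $\sum_{C\in\cD:\,i\in C}L_C\le K+2T/n$.
Moreover, if $C$ is a block in round $t$, then
\[
\sum_{t'}\Gamma\bigl(\cN_t(C)\cap\cN_{t'}(C)\bigr)\le2n^{-56}L_C ,
\]
where $t'$ ranges over the rounds in which $C$ is a block.
\end{lemma}
\begin{proof}
Let $m(\cB)$ be the total number of occurrences of $\cB$.
Each non-singleton $C\in\cD$ is the union of a family $\cB$ with $L_C=n^{-2(|\cB|-1)}m(\cB)$.
In a single round, the sum of $n^{-2(|\cB|-1)}$ over the occurring families that cover $i$ is at most $(1+n^{-2})^n-1\le2/n$.
The singleton $\{i\}$ contributes $L\le K$, and the first claim follows.

For nonempty $\cB\subseteq\cN_t(C)$, the merging rule gives
\[
m(\cB\cup\{C\})\le L_C\prod_{B\in\cB}n^{2-80|B|}\le L_C\prod_{B\in\cB}n^{-57}p_B .
\]
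The sum in the second claim equals the sum of $m(\cB\cup\{C\})\prod_{B\in\cB}p_B^{-1}$ over these $\cB$.
It is therefore at most $L_C\bigl((1+n^{-57})^n-1\bigr)\le 2n^{-56}L_C$.
\end{proof}

\paragraph{Windows.}
Number the rounds in which $C$ is a block by $1,2,\dots$.
For an integer $u$, let $F(C,u)$ be the set of those rounds with number in $(u,u+L_C]$.
Let $G(C,u)$ be the set of those with number in $(u+L_C,\,u+L_C+L_C/\eps]$.
The nonempty sets of this form with $u\ge0$ are called \emph{windows}, and they keep their labels $(F,C,u)$ or $(G,C,u)$.
A window $W$ has nominal length $\lambda_W=L_C$ or $\lambda_W=L_C/\eps$, respectively, and is \emph{complete} if $|W|=\lambda_W$.
There are at most $NT$ windows of each kind.
For a sequence $(f_t)$, we write $\bar f_W$ for its average over $W$.

\paragraph{Round types and the baseline.}
Each round independently receives a type $\chi_t$.
The types $\base$ and $\chk$ have probability $\eps$ each, every $c\in[Q]$ has probability $\eps/Q$, and the remaining rounds are $\idle$.
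All rounds that are not $\idle$ are claimed.

Let $d_t(C)=g_t(C)-b_t$ be the advantage of $C$ over the baseline.
A complete window $W$ of $C$ is \emph{hot} if the average of $d_t(C)$ over $W$ exceeds $2\eps$.
Lemma~\ref{lem:baseline} provides a baseline for which the number $H$ of hot windows satisfies
\begin{equation}\label{eq:hot}
\E H\le K^{7/4+o(1)} .
\end{equation}
This baseline uses only the advice, its own randomness, and its observations in earlier $\base$ rounds.

To \emph{query} a group $S$, toss a fair coin.
On heads, play the action of $S$ and record $X=2g-3\eps$, where $g$ is the observed gain.
On tails, play an action drawn from $x_t$ and record $X=-2g-3\eps$.
Thus $|X|\le3$, and $X$ has mean $d_t(S)-3\eps$.

\paragraph{The first test.}
This test is run in $Q$ independent \emph{layers}, and layer $c$ uses the rounds of type $c$.
For each set $C$ and layer $c$, draw an independent uniform \emph{start} $u_C^c\in\{-T,\dots,U-T-1\}$.
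Independently, declare the pair $(C,c)$ \emph{audited} with probability $n^{-2}$.
Write $F_C^c=F(C,u_C^c)$ and $G_C^c=G(C,u_C^c)$.
Since $(1+1/\eps)L_C\le T<U/2$, every round $t$ in which $C$ is a block satisfies
\begin{equation}\label{eq:cover}
\pr(t\in F_C^c)=p_C,\qquad\pr(t\in G_C^c)=p_C/\eps .
\end{equation}
In a round $t$ of type $c$, define for each group $S$
\[
q_t^c(S)=\frac1{8K}\prod_{C\text{ block of }S}\frac{\I\{t\in F_C^c\}}{p_C}.
\]
Make an \emph{ordinary} query of $S$ with probability $q_t^c(S)$.
If $(C,c)$ is audited for some block $C$ of $S$, make an \emph{audit} query of $S$ with probability $nq_t^c(S)$.
All these events are taken to be mutually exclusive, so at most one query is made.

This is possible unless the probabilities sum to more than $1$, in which case the procedure gives up.
Different groups contribute independent terms to the sum.
Each term is at most $K^{-1+o(1)}$ and has mean at most $1/(4K)$.
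By Hoeffding's inequality, the procedure gives up with probability at most $T\exp(-K^{1-o(1)})=o(1)$.
We may therefore analyze an idealized procedure that, in such a round, makes all the queries independently with the stated probabilities and continues.
This changes the cost by $o(T)$.

Suppose that $u_C^c\ge0$ and $F_C^c$ is complete.
The records of $(C,c)$ are those obtained by layer $c$ from queries of $S_t(C)$ with $t\in F_C^c$.
Let $\eta=\eps/9$.
Let $Y$ be the indicator that $\prod(1+\eta X)\ge M$, where the product is over the ordinary records.
If the pair is audited, let $\bar Y$ be the probability that the same inequality holds for a random subset of its audit records, in which each record is kept independently with probability $1/n$.
Define
\[
z_C^c=MY+n^2\,\I\{(C,c)\text{ is audited}\}\,(1-M\bar Y).
\]
If $u_C^c<0$ or $F_C^c$ is not complete, let $z_C^c=1$.
In all cases $|z_C^c|\le n^3$.

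\paragraph{The second test.}
In each round $t$ and for each group, draw an independent uniform injection $\iota_t$ from its blocks to $[Q]$.
Define
\[
h_t^c(C)=\frac{\eps\,\I\{t\in G_C^c\}}{p_C}\,z_C^c,\qquad
r_t(S)=\frac1{8K}\prod_{C\text{ block of }S}h_t^{\iota_t(C)}(C),\qquad
\tilde r_t(S)=\frac{r_t(S)_+}{1\lor\sum_{S'}r_t(S')_+}.
\]
In a $\chk$ round at most one group is queried, and $S$ is chosen with probability $\tilde r_t(S)$.
We call $\delta_t(S)=|r_t(S)-\tilde r_t(S)|$ the \emph{defect}.
The learner can compute all these quantities in round $t$.

A pair $(C,c)$ is \emph{examined} at the end of $G_C^c$ if $u_C^c\ge0$, this window is complete, and $z_C^c=M$.
Let $\cT_C^c=\{t\in G_C^c:\chi_t=\chk,\ \iota_t(C)=c\}$.
An examined pair \emph{passes} if at least one of the following holds:
\begin{itemize}
\item[(P1)] $\sum_{t\in\cT_C^c}\delta_t(S_t(C))\ge1$;
\item[(P2)] the records from queries of $S_t(C)$ in the rounds $t\in\cT_C^c$ have a nonnegative sum.
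\end{itemize}
Rule (P1) lets a pair pass whenever its sample may be distorted; we will show that this is rare.
Algorithm~\ref{alg:main} summarizes the procedure.

\begin{algorithm}[t]
\caption{Shortlisting with two tests}\label{alg:main}
\begin{algorithmic}
\State \textbf{initialization:} $\cD\gets$ all singletons; draw the starts and the audited pairs
\For{$t=1,\dots,T$}
\State form the groups and blocks, announce the baseline $x_t$, and draw $\chi_t$
\State if $\chi_t=\base$, explore for the baseline (Lemma~\ref{lem:baseline})
\State if $\chi_t=c\in[Q]$, make at most one ordinary or audit query according to $q_t^c$
\State if $\chi_t=\chk$, make at most one query according to $\tilde r_t$
\State for each pair $(C,c)$ that is examined now and passes, promote all experts of $C$
\State update $\cD$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
Let $\cH$ consist of all round types and the entire run of the baseline.
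Given $\cH$, the advantages $d_t(C)$ are fixed and the $Q$ layers are independent.
Call $\cH$ \emph{regular} if
\begin{equation}\label{eq:regular}
\biggl|\frac1{|W|}\sum_{t\in W}\frac{\I\{\chi_t=\chi\}}{\pi_\chi}f_t-\bar f_W\biggr|\le\frac1n
\end{equation}
for every complete window $W$ of every block $C$, every type $\chi$ with its probability $\pi_\chi$, and both $f_t=1$ and $f_t=d_t(C)$.
The value $d_t(C)$ is determined before $\chi_t$ is drawn, and $|W|\ge K^{1-o(1)}$.
So Azuma's inequality and a union bound show that $\cH$ is regular with probability $1-o(1)$.
\emph{In the next three lemmas, all probabilities are conditional on a regular $\cH$.}

We will repeatedly use a consequence of Bernstein's inequality.
If $Z$ is a sum of independent terms of absolute value at most $4$, and the expected number of nonzero terms is at most $2m$, then
\begin{equation}\label{eq:bern}
\pr\bigl(|Z-\E Z|\ge\eps m/4\bigr)\le2e^{-\Omega(m)} .
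\end{equation}
It applies to the records of a layer once we condition on that layer's starts and audited pairs.
It applies to the records of the second test once we condition on all layers and injections.

The first lemma shows the purpose of the audits: each factor of $r_t(S)$ has mean exactly $1$, whatever the losses are.

\begin{lemma}\label{lem:moments}
If $C$ is a block in round $t$, then $\E h_t^c(C)=1$.
Further, let $\cB$ and $\cB'$ be families of at most $n$ blocks of rounds $t$ and $t'$, respectively.
Let $\iota$ and $\iota'$ be uniform injections of them into a fixed set of at least $Q-1$ layers, independent of each other and of the layers.
Then $\Pi=\prod_{B\in\cB}h_t^{\iota(B)}(B)$ and $\Pi'=\prod_{B\in\cB'}h_{t'}^{\iota'(B)}(B)$ have mean $1$, and
\[
\bigl|\E[\Pi\Pi']-1\bigr|\le8n^{-12}+4\Gamma(\cB\cap\cB').
\]
\end{lemma}
\begin{proof}
Condition on all starts of layer $c$.
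If $(C,c)$ is audited, its audit records, thinned with probability $1/n$, have the same law as its ordinary records.
This law does not depend on which pairs are audited.
So $\E[\bar Y\mid\text{audited}]=\E Y$, and $z_C^c$ has conditional mean $1$.
Now \eqref{eq:cover} gives $\E h_t^c(C)=1$, and independence of the layers gives $\E\Pi=\E\Pi'=1$.

Let $\mu$ be the set of pairs $(B,B')\in\cB\times\cB'$ with $\iota(B)=\iota'(B')$.
By independence of the layers,
\[
\E[\Pi\Pi'\mid\iota,\iota']=\prod_{(B,B')\in\mu}\E\bigl[h_t^{\iota(B)}(B)\,h_{t'}^{\iota(B)}(B')\bigm|\iota\bigr].
\]
Distinct sets have independent starts, and $|z|\le n^3$.
Hence each factor is at most $\omega(B,B')$ in absolute value, where $\omega(B,B')=n^6$ if $B\ne B'$, and $\omega(B,B)=n^6/p_B$.
A prescribed value of $\mu$ has probability at most $(Q-n)^{-|\mu|}\le(2/Q)^{|\mu|}$.
Summing over the nonempty values of $\mu$,
\begin{align*}
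\bigl|\E[\Pi\Pi']-1\bigr|
&\le2\biggl(\prod_{(B,B')\in\cB\times\cB'}\Bigl(1+\frac{2\omega(B,B')}Q\Bigr)-1\biggr)\\
&\le2\Bigl((1+2n^{-14})^{n^2}\bigl(1+\Gamma(\cB\cap\cB')\bigr)-1\Bigr).
\end{align*}
The claim follows from $(1+2n^{-14})^{n^2}\le1+4n^{-12}\le2$.
\end{proof}

Next we show that both tests weight the rounds of their windows representatively.

\begin{lemma}\label{lem:avg}
Fix $C$, $c$, and $u\ge0$, and condition on $u_C^c=u$.
Let $f_t=1$ or $f_t=d_t(C)$.
\begin{itemize}
\item[(i)] If $F=F(C,u)$ is complete, then with probability $1-O(n^{-10})$ over the other starts of layer $c$,
\[
\biggl|\frac1s\sum_{t\in F:\,\chi_t=c}q_t^c(S_t(C))f_t-\bar f_F\biggr|\le\frac2n .
\]
\item[(ii)] If $G=G(C,u)$ is complete, then given any outcome of layer $c$ with $z_C^c=M$, with probability $1-O(n^{-10})$ over the other layers and the injections,
\[
\biggl|\frac1{Ms}\sum_{t\in\cT_C^c}r_t(S_t(C))f_t-\bar f_G\biggr|\le\frac2n .
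\]
\end{itemize}
\end{lemma}
\begin{proof}
Note that $1/(8Kp_C)=Qs/(\eps L_C)$.
The normalized sum in (i) is therefore
\[
\frac1{|F|}\sum_{t\in F}\frac{\I\{\chi_t=c\}}{\eps/Q}f_t\Psi_t,
\qquad\Psi_t=\prod_{B\in\cN_t(C)}\frac{\I\{t\in F_B^c\}}{p_B}.
\]
By \eqref{eq:cover} and independence of the starts, $\E\Psi_t=1$ and $|\mathrm{Cov}(\Psi_t,\Psi_{t'})|\le\Gamma(\cN_t(C)\cap\cN_{t'}(C))$.
By Lemma~\ref{lem:blocks}, the normalized sum has variance at most $2(Q/\eps)^2n^{-56}=O(n^{-16})$.

Similarly, the normalized sum in (ii) is
\[
\frac1{|G|}\sum_{t\in G}\frac{\I\{\chi_t=\chk\}}{\eps}f_t\Psi'_t,
\qquad\Psi'_t=Q\,\I\{\iota_t(C)=c\}\prod_{B\in\cN_t(C)}h_t^{\iota_t(B)}(B).
\]
The variables $\Psi'_t$ do not depend on layer $c$.
Given $\iota_t(C)=c$, the rest of $\iota_t$ is a uniform injection into $[Q]\setminus\{c\}$.
So Lemma~\ref{lem:moments} gives $\E\Psi'_t=1$ and, for $t\ne t'$,
\[
|\mathrm{Cov}(\Psi'_t,\Psi'_{t'})|\le8n^{-12}+4\Gamma\bigl(\cN_t(C)\cap\cN_{t'}(C)\bigr).
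\]
Also $|\Psi'_t|\le n^{O(n)}$, so the terms with $t=t'$ contribute at most $K^{-1+o(1)}$ to the variance.
By Lemma~\ref{lem:blocks}, the variance is $O(n^{-12})$.

In both cases, \eqref{eq:regular} shows that the mean is within $1/n$ of the window average.
Chebyshev's inequality completes the proof.
\end{proof}

The last lemma says that the signed weights $r_t$ are close to the probabilities $\tilde r_t$ actually used.

\begin{lemma}\label{lem:defect}
$\E\sum_{t=1}^T\sum_S\delta_t(S)\le O(Tn^{-6})+K^{-1+o(1)}H$.
\end{lemma}
\begin{proof}
Let $Z_t=\sum_Sr_t(S)$ and $Z_t^-=\sum_Sr_t(S)_-$.
Lemma~\ref{lem:moments} gives $\E Z_t\le1/4$, and hence
\begin{equation}\label{eq:defect}
\sum_S\delta_t(S)=Z_t^-+(Z_t+Z_t^--1)_+\le2Z_t^-+(Z_t-\E Z_t)^2 .
\end{equation}
Distinct groups of one round share no block, and $|r_t(S)|\le K^{-1+o(1)}$.
So the same lemma gives $\mathrm{Var}(Z_t)=O(n^{-12})$.

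It remains to bound $\E Z_t^-$.
By Markov's inequality,
\[
M\bar Y\le\prod(1+\eta X/n)\le\exp\Bigl(\frac\eta n\sum X\Bigr),
\]
where $X$ ranges over the audit records.
Thus $z_C^c<0$ requires that the pair is audited and that its audit records have a positive sum.
Suppose that $u\ge0$ and that $F(C,u)$ is complete and not hot.
On the event of Lemma~\ref{lem:avg}(i), for both choices of $f$, an audited pair has at most $2ns$ audit records in expectation, and their sum has mean at most $-\eps ns/2$.
By \eqref{eq:bern}, $\pr(z_C^c<0\mid u_C^c=u)=O(n^{-10})$.

Among the $L_C/\eps$ starts $u$ with $t\in G(C,u)$, let $\varphi_t(C)$ be the fraction for which $F(C,u)$ is a hot window.
For each of these $L_C/\eps$ starts, either $u<0$ and $z_C^c=1$, or $F(C,u)$ is complete.
Therefore
\[
\E|h_t^c(C)|=1+2\E\,h_t^c(C)_-\le1+O(n^{-7})+2n^3\varphi_t(C).
\]
Given the injection, the factors of $r_t(S)$ are independent.
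There are at most $n$ of them, so
\[
2\E\,r_t(S)_-=\E|r_t(S)|-\frac1{8K}\le\frac1{8K}\biggl(O(n^{-6})+n^{O(n)}\sum_{C\text{ block of }S}\varphi_t(C)\biggr).
\]
Each hot window contributes at most $1$ to $\sum_t\sum_C\varphi_t(C)$.
Summing over $t$ and $S$ and using \eqref{eq:defect} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
We bound the cost of Algorithm~\ref{alg:main} as a shortlisting procedure of size $K$.
Fix a regular $\cH$.

\emph{Accuracy of the second test.}
Consider an examined pair $(C,c)$, and let $\bar d$ be the average of $d_t(C)$ over $G_C^c$.
Suppose that the event of Lemma~\ref{lem:avg}(ii) holds for both choices of $f$ and that (P1) fails.
Then, given the layers and injections, the expected number of records in (P2) is at most $2Ms$, and their sum has mean $Ms(\bar d-3\eps+o(1))$.
We apply \eqref{eq:bern}, noting that $e^{-\Omega(Ms)}=O(n^{-10})$.
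Given any outcome of layer $c$ for which the pair is examined, we obtain:
\begin{itemize}
\item[(a)] if $\bar d\le2\eps$, the probability that (P2) holds and (P1) fails is $O(n^{-10})$;
\item[(b)] if $\bar d\ge4\eps$, the pair passes with probability $1-O(n^{-10})$.
\end{itemize}

\emph{Few experts are promoted.}
The expected number of pairs for which $G_C^c$ is hot is at most $QH/U\le H/K$.
Each defect $\delta_t(S)$ appears in (P1) for at most $n$ pairs.
So at most $n\sum_{t,S}\delta_t(S)$ pairs satisfy (P1).
The expected number of examined pairs is at most $QNT/U\le nT$, so by (a) the expected number of all other passing pairs is $O(Tn^{-9})$.
Each passing pair promotes at most $n$ experts.
By Lemma~\ref{lem:defect}, the expected number of promoted experts given $\cH$ is at most
\[
O(Tn^{-4})+K^{-1+o(1)}H .
\]
By \eqref{eq:hot}, the expectation of this quantity is $o(K)$.
Markov's inequality then shows that, with unconditional probability $1-o(1)$, $\cH$ is regular and at most $K$ experts are promoted.

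\emph{The best expert is promoted in time.}
Let $\tau$ be the first round with $\sum_{t\le\tau}(g_t(i^*)-b_t)\ge8\eps T$.
It is determined by $\cH$.
If there is no such round, slot $0$ shows that the shortfall is at most $8\eps T$.
Otherwise, we claim that $i^*$ is promoted by the end of round $\tau$ with conditional probability at least $1-\eps-o(1)$.

We use a discrete form of Riesz's rising sun argument.
Fix $C\in\cD$ with $i^*\in C$, and suppose that it is a block in $m$ of the first $\tau$ rounds.
Let $P_j$ be the sum of $d_t(C)-5\eps$ over the first $j$ of these rounds.
Call $u\in\{0,\dots,m-1\}$ \emph{rising} if $P_j>P_u$ for all $j\in(u,m]$.
As $u$ goes from $0$ to $m$, the quantity $\min_{u\le j\le m}P_j$ goes from a nonpositive value to $P_m$.
It increases from $u$ to $u+1$ only if $u$ is rising, and then by at most $1$.
So at least $P_m$ values of $u$ are rising.

Call $(C,u)$ \emph{good} if $u$ is rising and $u+(1+1/\eps)L_C\le m$.
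In that case both windows are complete by round $\tau$.
The average of $d_t(C)$ over $F(C,u)$ is at least $5\eps$.
Its sum over $G(C,u)$ is at least $5\eps(1+1/\eps)L_C-L_C\ge4L_C$, so its average there is at least $4\eps$.
The values $P_m$, summed over all $C\ni i^*$, total at least $3\eps T$.
By Lemma~\ref{lem:blocks}, the number of good $(C,u)$ is thus at least
\[
3\eps T-(1+1/\eps)(K+2T/n)\ge2\eps T .
\]
It is also at most $T$.
Since $QT/U=1/(2\eps^2)$ and the starts are independent, the probability that no $(C,u_C^c)$ is good is at most $e^{-1/\eps}\le\eps$.
The expected number of pairs $(C,c)$ with a good start is at most $1/(2\eps^2)$.

Now condition on a good start for one pair $(C,c)$.
Every record satisfies $\ln(1+\eta X)\ge\eta X-9\eta^2=\eta(X-\eps)$.
On the event of Lemma~\ref{lem:avg}(i), there are at most $2s$ ordinary records in expectation, and the sum of $X-\eps$ over them has mean at least $3\eps s/4$.
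By \eqref{eq:bern}, with probability $1-o(1)$,
\[
\sum\ln(1+\eta X)\ge\eta\eps s/2\ge\ln M .
\]
The pair is also unaudited with probability $1-o(1)$.
When both events hold, $z_C^c=M$ and the pair is examined.
By (b), it then passes with probability $1-o(1)$.
So the expected number of pairs that have a good start and do not pass is $o(1)$, which proves the claim.

\emph{The cost.}
If at most $K$ experts are promoted and $i^*$ is promoted by round $\tau$, its slot shows that the shortfall is at most $8\eps T+1$.
The shortfall never exceeds $T$, and the expected number of claimed rounds is $3\eps T$.
So the cost is at most $12\eps T+o(T)$.
By \eqref{eq:known}, $R_T^*(K,K+1)=O(\sqrt{KT})=o(T)$, and Lemma~\ref{lem:slots} completes the proof.
\end{proof}

\section{A Lower Bound for Standard Feedback via Random Advice}\label{sec:lower}
In the hard instance, every expert recommends a fresh uniformly random action in every round, and the action of one hidden expert is slightly better than the rest.
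The learner gains information only when it plays that action.
Having read the advice, it can choose the action that carries the most posterior mass.
This mass is the maximum load of a weighted balls-into-bins experiment, and it stays of order $1/K$ while no expert has mass above order $1/(K\ln K)$.
So the advice is of little help until the mass of the hidden expert has grown by a factor of order $N/(K\ln K)$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that, for all $N\ge K\ge2$ and $T\ge1$,
\[
R_T^*(K,N)\ge c_0\min\Biggl\{T,\ \sqrt{KT\ln\Bigl(e+\frac N{K\ln K}\Bigr)}\Biggr\}.
\]
\end{theorem}
\begin{proof}
Let $D=N/(10K\ln K)$.
If $D<e^6$, the claim follows from \eqref{eq:known}.
So assume that $\ln D\ge6$, and set
\[
\gamma=\frac12\land\sqrt{\frac{K\ln D}{24T}} .
\]
Let the recommendations $e_t(i)$ be independent and uniform on $[K]$.
Let $\ell_t(a)=(1-y_t(a))/2$, where the signs $y_t(a)\in\{-1,1\}$ are independent given the advice.
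Under $\pr_0$ they have conditional mean $0$.
Under $\pr_i$, for $i\in[N]$, the sign $y_t(a)$ has conditional mean $\gamma\,\I\{a=e_t(i)\}$.
Let $\pr$ be the law obtained by drawing $I$ uniformly from $[N]$ and then using $\pr_I$.
The whole instance is drawn before play.

Fix a learner.
Let $\cF_t$ be generated by its random seed and by the advice and observations of the first $t$ rounds.
The density of $\pr_i$ with respect to $\pr_0$ on $\cF_t$ is
\[
\Lambda_t(i)=\prod_{t'\le t}\bigl(1+\gamma\,y_{t'}(A_{t'})\,\I\{A_{t'}=e_{t'}(i)\}\bigr).
\]
The density does not change when the advice of round $t+1$ is also revealed.
Let $\tau_i$ be the first $t$ with $\Lambda_t(i)\ge D$, or $\infty$ if there is none, and define
\[
w_t(i)=\frac1N\Lambda_{t-1}(i)\,\I\{\tau_i\ge t\}.
\]
These weights are $\cF_{t-1}$-measurable, are at most $D/N$, and satisfy $\E_0\sum_iw_t(i)\le1$.
By a change of measure,
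\[
\pr\bigl(A_t=e_t(I),\,\tau_I\ge t\bigr)=\E_0\sum_iw_t(i)\I\{e_t(i)=A_t\}\le\E_0\max_{a\in[K]}\sum_iw_t(i)\I\{e_t(i)=a\}.
\]
Let $\beta=5K\ln K$, so that $\beta w_t(i)\le1/2$.
We use Jensen's inequality, the independence of the advice from $\cF_{t-1}$, and the bound $e^x-1\le1.3x$ on $[0,1/2]$:
\begin{align*}
\E_0\Bigl[\max_a\sum_iw_t(i)\I\{e_t(i)=a\}\Bigm|\cF_{t-1}\Bigr]
&\le\frac1\beta\ln\biggl(K\prod_i\Bigl(1+\frac{e^{\beta w_t(i)}-1}K\Bigr)\biggr)\\
&\le\frac{0.2}K+\frac{1.3}K\sum_iw_t(i).
\end{align*}
Hence, for every $t$,
\begin{equation}\label{eq:hit}
\pr\bigl(A_t=e_t(I),\,\tau_I\ge t\bigr)\le\frac3{2K}.
\end{equation}

Next we show that $\tau_I\le T$ is unlikely.
Let $\Lambda=\Lambda_{T\land\tau_I}(I)$.
The process $\ln\Lambda_t(I)$ moves only when $A_t=e_t(I)$.
In that case its increment has conditional mean at most $\gamma^2$, because $\ln(1+x)\le x$.
So \eqref{eq:hit} gives
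\[
\E\ln\Lambda\le\frac{3\gamma^2T}{2K}\le\frac{\ln D}{16}.
\]
Moreover, $x(\ln x)_-\le1/e$ for $x>0$.
A change of measure at the stopping times $T\land\tau_i$ thus gives $\E(\ln\Lambda)_-\le1/e$.
By Markov's inequality,
\[
\pr(\tau_I\le T)\le\frac{\E(\ln\Lambda)_+}{\ln D}\le\frac1{16}+\frac1{6e}\le\frac18 .
\]
Together with \eqref{eq:hit} and $K\ge2$, this shows that $\pr(A_t=e_t(I))\le7/8$ for all $t\le T$.
Therefore
\[
\E\sum_{t=1}^T\bigl(\ell_t(A_t)-\ell_t(e_t(I))\bigr)=\frac\gamma2\sum_{t=1}^T\pr\bigl(A_t\ne e_t(I)\bigr)\ge\frac{\gamma T}{16}\ge\frac1{80}\Bigl(T\land\sqrt{KT\ln D}\Bigr).
\]
The instance is independent of the learner's seed, so some fixed realization gives at least this much regret.
Finally, $\ln(e+10D)\le2\ln D$.
\end{proof}

Combining the two theorems tells us exactly when the lower bound of \citet{chase}, with its full range of horizons, holds against an oblivious adversary.
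When $N/K$ is bounded, it already follows from \eqref{eq:known}.

\begin{corollary}\label{cor:threshold}
Consider a sequence of pairs $(K,N)$ with $K\ge2$ and $N/K\to\infty$.
The following are equivalent.
\begin{itemize}
\item[(i)] For some $c_1>0$, all but finitely many pairs satisfy $R_T^*(K,N)\ge c_1\sqrt{KT\ln(N/K)}$ for every $T\ge K\ln(N/K)$.
\item[(ii)] For some $\delta>0$, all but finitely many pairs satisfy $N\ge K(\ln K)^{1+\delta}$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\nu=N/K$.
Under (ii) we have $\nu/\ln K\ge\nu^{\delta/(1+\delta)}$, so Theorem~\ref{thm:lower} gives (i).
If (ii) fails, then $\nu/\ln K\le\nu^{o(1)}$ along a subsequence.
On this subsequence, $\ln(e+\ln\nu+\nu/\ln K)=o(\ln\nu)$.
For $T=\lceil K\ln\nu\rceil$ and any fixed $\eps$, the hypothesis of Theorem~\ref{thm:upper} then holds eventually.
So $R_T^*(K,N)=o(T)=o(\sqrt{KT\ln\nu})$, and (i) fails.
\end{proof}

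\section{Conclusion}\label{sec:conc}
Against an oblivious adversary, the rate $\sqrt{KT\ln(N/K)}$ is optimal for all $T\ge K\ln(N/K)$ once $N/K\ge2\lor(\ln K)^{1+\delta}$.
Below this threshold, with $N/K\to\infty$, it is not optimal, and the adaptive and oblivious minimax regrets can differ by an unbounded factor.
Algorithm~\ref{alg:main} explores in a constant fraction of the rounds, so it says nothing about the coefficient of $\sqrt T$ as $T\to\infty$ with $K$ and $N$ fixed.
Below the threshold, Theorem~\ref{thm:lower} and \eqref{eq:known} determine that coefficient only up to a factor $O(\sqrt{\ln\ln K})$.
We leave open whether Theorem~\ref{thm:lower} is tight for all $K$, $N$, and $T$.

\appendix
\section{Auxiliary Results}
The baseline of Section~\ref{sec:upper} applies regret matching \citep{hart} to a random sample of the windows, treated as sleeping experts \citep{freund}.
We use the contraction inequality \citep[Lemma~26.9]{ssbd}: for a bounded set $A\subset\mathbb R^k$, $1$-Lipschitz functions $\psi_j$, and independent uniform signs $\sigma_j$,
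\[
\E\sup_{a\in A}\sum_j\sigma_j\psi_j(a_j)\le\E\sup_{a\in A}\sum_j\sigma_ja_j .
\]

\begin{lemma}\label{lem:baseline}
In the setting of Proposition~\ref{prop:core}, there is a baseline that satisfies \eqref{eq:hot} and in which $x_t$ depends only on the advice so far, private randomness, and observations made in earlier $\base$ rounds.
\end{lemma}
\begin{proof}
When a window $W$ begins, select it independently with probability $K^{-1/2}/\lambda_W$, and let $\xi_W$ be the indicator of selection.
A selected window is \emph{awake} in its own rounds.
Let $m_t$ be the number of awake windows in round $t$.
For each block and each kind of window, round $t$ lies in at most $\lambda_W$ windows $W$.
Hence $\E m_t\le2NK^{-1/2}\le K^{1/2+o(1)}$ and $\E m_t^2\le K^{1+o(1)}$.
A window recommends the action of its block, and $g_t(W)$ denotes the gain of that action.
For $b\in[0,1]^T$, let $\rho_W(b)=\sum_{t\in W}(g_t(W)-b_t)$.

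Each selected window has a score $\hat\rho_W$, initially $0$.
The baseline mixes the awake windows with weights proportional to $(\hat\rho_W)_+$.
If all these values vanish it uses equal weights, and if no window is awake it recommends action $1$.
In a $\base$ round with $m_t>0$, play the action of a uniformly random awake window $J$ and set $\hat g_t(J)=m_tg_t(J)/\eps$.
All other estimates $\hat g_t(W)$ are $0$.
For each awake $W$, let $\hat d_t(W)$ be $\hat g_t(W)$ minus the weighted average of $\hat g_t$, and add it to $\hat\rho_W$.
Given the selection and the past, $\hat d_t(W)$ has mean $g_t(W)-b_t$ and second moment at most $2m_t/\eps$.

Before each update, $\sum_{W\text{ awake}}(\hat\rho_W)_+\hat d_t(W)=0$.
Since $(x+y)_+^2\le(x_++y)^2$, the final scores satisfy
\[
\E\sum_W\xi_W(\hat\rho_W)_+^2\le\E\sum_t\sum_{W\text{ awake}}\hat d_t(W)^2\le\frac2\eps\sum_t\E m_t^2\le K^{2+o(1)} .
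\]
Let $b^\circ$ be the realized sequence of baseline gains.
Each $\hat\rho_W-\rho_W(b^\circ)$ is a sum of martingale differences, so $\E\sum_W\xi_W(\hat\rho_W-\rho_W(b^\circ))^2$ obeys the same bound.
Thus $\E\sum_W\xi_W\rho_W(b^\circ)_+^2\le K^{2+o(1)}$.

To pass from the selected windows to all windows, define
\[
\Phi(b)=\sum_W\frac{(\rho_W(b)-\eps\lambda_W)_+}{\lambda_W},\qquad
\hat\Phi(b)=\sqrt K\sum_W\xi_W\bigl(\rho_W(b)-\eps\lambda_W\bigr)_+ .
\]
We have $(\rho-\eps\lambda)_+\le\rho_+^2/(\eps\lambda)$ and $\lambda_W\ge K^{1-o(1)}$.
Hence $\E\hat\Phi(b^\circ)\le K^{3/2+o(1)}$.
For fixed $b$, $\E\hat\Phi(b)=\Phi(b)$.
Symmetrization and contraction then give
\begin{align*}
\E\sup_b\bigl(\Phi(b)-\hat\Phi(b)\bigr)
&\le2\sqrt K\,\E\sup_b\sum_W\sigma_W\xi_W\rho_W(b)
\le2\sqrt K\sum_t\E\Bigl|\sum_{W\ni t}\sigma_W\xi_W\Bigr|\\
&\le2\sqrt K\sum_t\sqrt{\E m_t}\le K^{7/4+o(1)} .
\end{align*}
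Each hot window contributes at least $\eps$ to $\Phi(b^\circ)$.
So $\E H\le\E\Phi(b^\circ)/\eps\le K^{7/4+o(1)}$.
\end{proof}

\end{document}
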